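# Composite Convex Optimization with $\tilde O(d^{5/4})$ Partial Derivatives for Any Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of partial derivatives needed to minimize a smooth convex loss in $d$ variables plus a known convex regularizer. Let $\kappa=\bar Lr^2/\varepsilon$, where $\bar L$ is the average coordinate smoothness constant, $r$ is the initial distance to a solution and $\varepsilon$ is the accuracy. For nonseparable regularizers, existing coordinate methods do not improve on the worst-case cost $O(d^{3/2}\sqrt\kappa)$ of accelerated proximal gradient descent. We give a randomized method that uses $\tilde O(d^{5/4}\sqrt\kappa)$ partial derivatives for every convex regularizer and every $\kappa\ge1$, with an analogous bound under strong convexity. The method replaces each proximal step by a sample from a Gibbs distribution at high temperature. Its main ingredient is a sampler that queries one partial derivative at a time, at a cost governed by the relative entropy between the target and a known reference distribution.

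## 1 Introduction and Background

We study the composite problem

$$\min_{x\in\mathbb R^d}\ F(x):=f(x)+R(x),\tag{1}$$

where $R$ is proper, closed, convex and known. The loss $f$ is convex, differentiable and smooth along each coordinate:

$$f(x+u\mathbf e_i)\le f(x)+u\,\partial_if(x)+\tfrac{L_i}2u^2\qquad\text{for all }x\in\mathbb R^d,\ u\in\mathbb R.\tag{2}$$

An algorithm knows the constants $L_i>0$ and learns about $f$ by querying partial derivatives $\partial_if(x)$. A full gradient costs $d$ queries. Write $\bar L=\frac1d\sum_iL_i$ and $\kappa=\bar Lr^2/\varepsilon$, where $r$ bounds the distance from the starting point to a minimizer. In this section we take $\kappa\ge1$.

**Full gradient methods.** The gradient of $f$ is Lipschitz with a constant $L_f\le d\bar L$ [20]. The bound is attained up to a constant factor in regression with strongly correlated features. Accelerated proximal gradient descent [3] needs $O(r\sqrt{L_f/\varepsilon})$ gradients, which is $O(d^{3/2}\sqrt\kappa)$ queries in the worst case. Cutting plane methods [19] need $\tilde O(d^2)$ queries.

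**Separable regularizers.** If $R(x)=\sum_iR_i(x_i)$ and the $L_i$ are comparable, accelerated coordinate descent [9, 20] needs only $\tilde O(d\sqrt\kappa)$ queries. This saves a factor of $\sqrt d$. It does not apply to total variation, overlapping group penalties, the nuclear norm, or general coupling constraints.

**Nonseparable regularizers.** SEGA [13] handles an arbitrary $R$ by maintaining a control variate for the gradient. Its general rate depends on $dL_f$, and it is shown to match coordinate descent only for $R=0$. Its accelerated relative ASVRCD [12] matches accelerated proximal gradient descent, and improves on it when the domain of $R$ lies in a favourable subspace. Primal-dual coordinate methods [2, 8] allow step sizes based on the $L_i$. Their guarantees involve the distance to a dual solution, which can grow with $L_f$.

Hanzely, Mishchenko and Richtárik [13, Section 6.2] raised the possibility that methods using partial gradient information could outperform accelerated proximal gradient methods for general $R$. We show that partial derivatives allow this, by a polynomial factor in the dimension.

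## 2 Contributions

**A faster method for every regularizer.** We solve (1) with

$$\tilde O\big(d+d^{5/4}(\kappa^{1/4}+\kappa^{1/2})\big)$$

partial derivatives, for every $\kappa>0$ (Corollary 4.1). We need no smoothness matrix, no Lipschitz Hessian and no structure in $R$. To our knowledge, this is the first worst-case improvement over full gradient methods at this level of generality. The table compares the bounds for $\kappa\ge1$ and equal $L_i$, omitting logarithms.

| Method | Regularizer | Partial derivatives |
|---|---|---|
| Accelerated coordinate descent [9] | separable | $d\sqrt\kappa$ |
| Accelerated proximal gradient [3] | any | $d^{3/2}\sqrt\kappa$ |
| Cutting planes [19] | any | $d^2$ |
| This paper | any | $d^{5/4}\sqrt\kappa$ |

**Acceleration at high temperature.** Simulated annealing [15] reaches accuracy $\varepsilon$ at temperature about $\varepsilon/d$. For $\kappa=1$ we stop at temperature about $\varepsilon/d^{3/4}$, and remove the resulting bias by a mirror update. The potential that proves convergence also bounds the total relative entropy of all the sampling problems (Proposition 3.2).

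**Sampling with partial derivatives.** Let $p$ be a known 1-strongly log-concave distribution, and let $\varphi$ be convex with coordinate constants $1/q$, where $\sqrt d\lesssim q\lesssim d$. We sample from $\pi\propto p\,e^{-\varphi}$ with $\tilde O(d(1+\mathrm{KL}(\pi\|p)/q))$ queries (Theorem 5.2). The cost does not depend on the smoothness of $\log p$, and the relative entropy need not be known.

**Scope.** Our bounds count queries to $f$. Computations with known functions are treated as exact and free, including sampling, taking means and solving differential equations. We make no claim about running time. We also do not reach the separable rate $d\sqrt\kappa$, and we do not prove that the exponent $5/4$ is optimal.

## 3 Analysis of an Accelerated Method with Gibbs Steps

**Notation.** Let $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$, and let $\operatorname{osc}_Kf=\sup_Kf-\inf_Kf$. We identify distributions with their densities. The symbols $C_0,C_1,C_2$ denote absolute constants. The notation $\tilde O$ hides powers of the logarithms of $d$, $\kappa$ and $\Gamma/\varepsilon$, with $\Gamma$ as below.

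We first minimize $f$ over a convex body. Section 4 reduces (1) to this case.

**Assumption 3.1.** The function $f$ is convex and differentiable, and satisfies (2) with $L_i=L$ for all $i$. The set $K$ is compact and convex, with nonempty interior $\Omega$ and diameter at most $D$. Moreover, $\operatorname{osc}_Kf\le\Gamma$ and $0<\varepsilon\le\Gamma$.

In this section $f_*=\min_Kf$ and $\kappa=LD^2/\varepsilon$. By increasing $L$ we may assume $\kappa\ge1/d$. With $C_0$ from Assumption 5.1 and $C_2$ sufficiently large, set

$$\ell=C_2\log(2d+\kappa+\Gamma/\varepsilon),\quad q=C_0\big(\ell+\sqrt d\max\{1,\kappa^{-1/2}\}\big),\quad N=2+\sqrt{q\kappa}+\sqrt{d\ell/q},$$

$$\eta=1/N,\quad T=\lceil N\log(e\Gamma/\varepsilon)\rceil,\quad s_k=(1-\eta)^{T-k}\,qN/\varepsilon,\quad \mu=qs_TL.\tag{3}$$

Fix $c\in\Omega$ and let $\tau=\varepsilon/(2\Gamma)$. Choose a smooth convex function $b\ge0$ on $\Omega$ that tends to infinity at the boundary and is at most $1$ on $(1-\tau)K+\tau c$. A shifted and scaled entropic barrier [7] has these properties. Define an exponential family on $\Omega$ by

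$$p_\theta(x)=\exp\big(\langle\theta,x\rangle-b(x)-\tfrac\mu2\|x\|^2-A(\theta)\big),$$

where $A(\theta)$ normalizes the density. The mean of $p_\theta$ is $\nabla A(\theta)\in\Omega$. By Brouwer's theorem, some $x_0\in\Omega$ satisfies $x_0=\nabla A(\mu x_0)$.

> **Algorithm 1.** Set $w_0=x_0$ and $\theta_0=\mu x_0$. For $k=1,\dots,T$:
>
> 1. Set $y_k=(1-\eta)x_{k-1}+\eta w_{k-1}$ and $\theta_k'=\theta_{k-1}+\mu(y_k-x_{k-1})$.
> 2. Draw $X_k$ from $\pi_k\propto p_{\theta'_k}\,e^{-s_kf}$.
> 3. Set $\theta_k=\theta'_k-s_k\nabla f(X_k)$ and $x_k=\nabla A(\theta_k)$.
> 4. Set $w_k=w_{k-1}+(x_k-y_k)/\eta$.
>
> Return $X_T$.

Steps 1 and 4 follow the accelerated proximal point method [10]. Step 3 is an extragradient correction in the sense of [18, 22]. The correspondence between Gibbs distributions and barriers comes from [1, 7].

**Proposition 3.2.** Under Assumption 3.1, if step 2 is exact, then

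$$\mathbb Ef(X_T)-f_*\le17\varepsilon\qquad\text{and}\qquad\sum_{k=1}^T\mathbb E\,\mathrm{KL}(\pi_k\|p_{\theta'_k})\le64qN.$$

The relative entropy of an average step is therefore $O(q)$. At that level, the sampler of Section 5 costs as much as a polylogarithmic number of gradients. This gives our main theorem.

**Theorem 3.3.** Suppose Assumption 3.1 holds. Algorithm 1, with step 2 implemented by Algorithm 3, returns $X_T\in K$ with $\mathbb Ef(X_T)-f_*\le18\varepsilon$. All its queries lie in $K$, and their expected number is

$$\tilde O\big(d+d^{5/4}(\kappa^{1/4}+\kappa^{1/2})\big).$$

The proofs are in Appendix A. The exponent comes from three requirements. Acceleration needs $N^2\ge q\kappa$. Removing the bias caused by the boundary needs $N^2\gtrsim d/q$. Finally, the sampling error per step is $d/q$, and it must be at most $q$. For $\kappa\ge1$ these give $q\approx\sqrt d$ and $N\approx d^{1/4}\sqrt\kappa$.

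## 4 Consequences for Composite Problems

The proofs for this section are in Appendix B.

### 4.1 Arbitrary regularizers

**Corollary 4.1.** Let $f$ satisfy (2) and let $x_*$ minimize (1). Suppose we are given $x^0$, $r$ and $\Gamma\ge\varepsilon$ such that

$$\|x^0-x_*\|\le r,\qquad |R(x_*)|+r\|\nabla f(x_*)\|+d\bar Lr^2\le\Gamma.$$

Let $\kappa=\bar Lr^2/\varepsilon$. A randomized algorithm finds $\hat x$ with $\mathbb EF(\hat x)-F(x_*)\le\varepsilon$ using $\tilde O(d+d^{5/4}(\kappa^{1/4}+\kappa^{1/2}))$ partial derivatives in expectation.

The bound $\Gamma$ enters only through logarithms. Restarting gives polylogarithmic dependence on $1/\varepsilon$ under strong convexity.

**Corollary 4.2.** Suppose in addition that $F$ is $\sigma$-strongly convex and $\varepsilon<\sigma r^2\le\Gamma$. Then an $\varepsilon$-minimizer can be found with probability at least $3/4$. The expected number of partial derivatives is

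$$\tilde O\Big(d+d^{5/4}\big((\bar L/\sigma)^{1/4}+(\bar L/\sigma)^{1/2}\big)\Big).$$

### 4.2 Comparison with full gradient methods

The improvement cannot come from a better deterministic use of full gradients. We show this with a version of the classical construction of [11, 19].

**Proposition 4.3.** Let $d$ be a power of two, let $1\le k\le d$, and let $R$ be the indicator of the unit ball. Consider a deterministic algorithm that evaluates $(f,\nabla f)$ fewer than $k$ times. There is a convex $f$ satisfying (2) with $L_i=L$ on which its error is at least

$$\frac{dL}{90\,k^2(1+\log k)}.$$

At $\kappa=1$ such algorithms need $\tilde\Omega(d^{3/2})$ partial derivatives, while Algorithm 1 needs $\tilde O(d^{5/4})$.

## 5 Sampling with Partial Derivatives

We now implement step 2 of Algorithm 1, in coordinates where $\mu=1$.

**Assumption 5.1.** The set $\Omega$ is bounded, open and convex. The known function $Q$ is smooth and 1-strongly convex on $\Omega$, and tends to infinity at its boundary. The function $\varphi$ is convex and differentiable on $\mathbb R^d$, and satisfies (2) with constants $1/q$. For some $\ell\ge10$ and a sufficiently large $C_0$,

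$$\max\{d,\ q,\ \operatorname{diam}\Omega,\ \operatorname{osc}_\Omega\varphi\}\le e^\ell,\qquad q\ge C_0(\sqrt d+\ell).$$

Write $p\propto e^{-Q}$, $\pi\propto e^{-Q-\varphi}$ and $M=q/40$.

**Theorem 5.2.** Under Assumption 5.1, the output of Algorithm 3 is within $e^{-\ell}$ of $\pi$ in total variation. The expected number of partial derivatives of $\varphi$ it uses is

$$O\Big(\ell^2(d+q)\big(1+\mathrm{KL}(\pi\|p)/q\big)\Big).$$

The proofs for this section are in Appendix C.

### 5.1 Mixing from a warm start

We follow Hamiltonian dynamics for $Q+\langle h,\cdot\rangle$, where $h$ is a control variate for $\nabla\varphi$. The residual force $\nabla\varphi-h$ acts through jumps of single velocity coordinates. Such velocity jump processes appear in [4, 17]. Our analysis needs jumps of bounded size, so we define

$$S(v)=\begin{cases}-v,&0<v<1,\\ v-1,&\text{otherwise},\end{cases}\qquad \omega(v)=\sum_{j\ge j_0(v)}(|v|+j)\,e^{-j|v|-j^2/2},$$

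where $j_0(v)=0$ for $v>0$ and $j_0(v)=1$ otherwise. Note that $|S(v)-v|\le2$ and $\omega(v)\le2(1+|v|)$.

> **Algorithm 2.**
>
> **Run**$(x,h)$. Repeat the following round $\lceil9(3+C_1)\ell\rceil$ times, with $C_1$ from Appendix C.2, and return $x$.
>
> 1. Draw $v\sim\mathcal N(0,I)$. For an independent $\mathrm{Exp}(1)$ duration, follow $\dot x=v$, $\dot v=-\nabla Q(x)-h$.
> 2. Meanwhile, clock $i$ rings at rate $2(1+|v_i|)\,\mathbf 1\{\|v\|^2\le8(d+q)\}$.
> 3. When clock $i$ rings, query $e_i=\partial_i\varphi(x)-h_i$ and let $\varsigma=\operatorname{sign}e_i$. Replace $v_i$ by $\varsigma S(\varsigma v_i)$ with probability $\min\{|e_i|,1\}\,\omega(\varsigma v_i)/(2+2|v_i|)$.
>
> **Move**$(X,X')$. Set $X\leftarrow\mathrm{Run}(X,\nabla\varphi(X'))$, and then $X'\leftarrow\mathrm{Run}(X',\nabla\varphi(X))$.

We keep two points so that each control variate is independent of the point being updated.

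**Lemma 5.3.** On any input, Move uses $O(\ell(d+q))$ queries in expectation. If $(X,X')\sim\rho\otimes\rho$ with $\rho\le e^M\pi$, then its output is within $e^{-3\ell}$ of $\pi\otimes\pi$ in total variation. This does not require the bound on $\operatorname{osc}_\Omega\varphi$.

### 5.2 Annealing without knowing the relative entropy

We obtain warm starts by annealing from $p$ to $\pi$. The number of stages required depends on $\mathrm{KL}(\pi\|p)$, so we guess it by doubling. Each guess gives a candidate $X^\circ$, which we check by annealing a second time along the nonnegative function $g=D_\varphi(\cdot,X^\circ)$.

The check needs an upper estimate of $g$ computed from gradients. Let $m=\lceil5\ell\rceil$ and

$$\chi_x(s)=\langle\nabla\varphi(X^\circ+s(x-X^\circ))-\nabla\varphi(X^\circ),\,x-X^\circ\rangle,\qquad \hat g(x)=\sum_{j=1}^m2^{-j}\chi_x(1-2^{-j})+2^{-m}\chi_x(1).$$

> **Algorithm 3.** For $j=0,\dots,\lceil4\ell\rceil$, make the following attempt with $J=\min\{2^j,e^\ell\}$.
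>
> 1. *Anneal.* Draw $(X,X')\sim p\otimes p$. Starting from $t=e^{-\ell}$, apply Move with target $\pi_t\propto p\,e^{-t\varphi}$ and replace $t$ by $\min\{(1+1/J)t,1\}$. Stop after the Move at $t=1$, and set $X^\circ=X$.
> 2. *Check.* Let $p^\circ\propto p\,e^{-\langle\nabla\varphi(X^\circ),\cdot\rangle}$ and $\pi^\circ_t\propto p^\circ e^{-tg}$, so that $\pi_1^\circ=\pi$. Draw $(X,X')\sim p^\circ\otimes p^\circ$ and set $t=0$. For $t'=2^{-m},2^{-m+1},\dots,1$:
>    - if $(t'-t)\max\{\hat g(X),\hat g(X')\}>M/2$, abandon the attempt;
>    - otherwise apply Move with target $\pi^\circ_{t'}$ and set $t=t'$.
> 3. If the attempt was not abandoned, return $X$.
>
> If all attempts are abandoned, return any point of $\Omega$.

# Appendix

**Outline.** Appendices A, B and C prove the results of Sections 3, 4 and 5. Appendix D proves an auxiliary lemma on Gibbs distributions, which is used in A and C.

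## A Proofs for Section 3

### A.1 The mirror map

Let $\mathrm{Ent}$ denote differential entropy, and put $I(\rho)=\mathbb E_\rho[b+\frac\mu2\|\cdot\|^2]-\mathrm{Ent}(\rho)$. If $\rho$ has mean $x$, then

$$\mathrm{KL}(\rho\|p_\theta)=I(\rho)-\langle\theta,x\rangle+A(\theta).\tag{4}$$

Let $\Psi=A^*$ be the convex conjugate. By the standard duality for exponential families, $\nabla A:\mathbb R^d\to\Omega$ is a bijection with inverse $\nabla\Psi$. By (4), $\Psi(x)$ is the minimum of $I$ over distributions with mean $x$, and it is attained at $p_{\nabla\Psi(x)}$.

The Brascamp–Lieb inequality gives $\nabla^2A(\theta)=\operatorname{Cov}(p_\theta)\preceq\mu^{-1}\mathrm{Id}$. Hence $B=\Psi-\frac\mu2\|\cdot\|^2$ is convex. The choice of $x_0$ gives $\nabla B(x_0)=0$.

**Lemma A.1.** There is $z\in\Omega$ with $f(z)-f_*\le\varepsilon$ and $D_B(z,x_0)\le2d\ell$.

*Proof.* Let $x_*$ minimize $f$ on $K$. Set $z_1=(1-\tau)x_*+\tau c$ and $z=(1-\tau)z_1+\tau x_0$. By convexity, $f(z)-f_*\le2\tau\Gamma=\varepsilon$.

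Let $Y\sim p_{\theta_0}$ and $Z=(1-\tau)z_1+\tau Y$. Then $Z$ has mean $z$ and smaller variance than $Y$. Its entropy is smaller by $d\log(1/\tau)$, and $\mathbb Eb(Z)\le1+\mathbb Eb(Y)$. The variational formula for $\Psi$ gives

$$D_B(z,x_0)=B(z)-B(x_0)\le1+d\log(1/\tau)\le2d\ell.\qquad\square$$

### A.2 Proof of Proposition 3.2

Let $\varphi_k=s_k(f-f_*)$, so that $(1-\eta)\varphi_k=\varphi_{k-1}$. Let $\bar x_k$ be the mean of $\pi_k$, and define

$$u_k=\bar x_k-x_k,\qquad a_k=D_{\varphi_k}(\bar x_k,X_k),\qquad c_k=\mathrm{KL}(\pi_k\|p_{\theta_k}).$$

Set $\bar x_0=x_0$, $u_0=0$ and $c_0=0$. The algorithm never computes $\bar x_k$. With $\delta_k=ds_kL/\mu$, Lemma D.1 and Jensen's inequality give

$$\mathbb Ea_k\le2\delta_k,\qquad\mathbb Ec_k\le\delta_k.\tag{5}$$

By (4) and $I(\pi_k)\ge\Psi(\bar x_k)$,

$$D_B(\bar x_k,x_k)+\tfrac\mu2\|u_k\|^2=D_\Psi(\bar x_k,x_k)\le c_k.\tag{6}$$

**The relative entropy of a step.** Since $\theta_k'=\nabla B(x_{k-1})+\mu y_k$, we have

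$$A(\theta'_k)=\sup_x\big[\langle\theta'_k,x\rangle-\Psi(x)\big]\le\langle\nabla B(x_{k-1}),x_{k-1}\rangle-B(x_{k-1})+\tfrac\mu2\|y_k\|^2.$$

Equation (4) at $\theta_k$ shows that $I(\pi_k)-\Psi(\bar x_k)\le c_k$. Applying (4) at $\theta'_k$ now gives

$$M_k:=\mathrm{KL}(\pi_k\|p_{\theta'_k})\le c_k+D_B(\bar x_k,x_{k-1})+\tfrac\mu2\|\bar x_k-y_k\|^2.\tag{7}$$

**One step of the potential.** Put $G_k=\mu(y_k-x_k)$. Step 3 gives

$$\nabla\varphi_k(X_k)=G_k+\nabla B(x_{k-1})-\nabla B(x_k).$$

For any $x\in\Omega$, convexity yields

$$\begin{aligned}\varphi_k(\bar x_k)-\varphi_k(x)&\le a_k+\langle\nabla\varphi_k(X_k),\bar x_k-x\rangle\\&=a_k+\langle G_k,\bar x_k-x\rangle+D_B(x,x_{k-1})-D_B(x,x_k)-D_B(\bar x_k,x_{k-1})+D_B(\bar x_k,x_k).\end{aligned}\tag{8}$$

Average (8) at $x=\bar x_{k-1}$ and at the point $x=z$ of Lemma A.1, with weights $1-\eta$ and $\eta$. The vector paired with $G_k$ becomes

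$$\bar x_k-(1-\eta)\bar x_{k-1}-\eta z=-G_k/\mu+\eta(w_{k-1}-z)+u_k-(1-\eta)u_{k-1}.$$

Let $P_k=\frac{\mu\eta^2}2\|w_k-z\|^2$. Since $w_k=w_{k-1}-G_k/(\mu\eta)$, the inner product of this vector with $G_k$ is

$$\begin{aligned}&P_{k-1}-P_k-\tfrac1{2\mu}\|G_k\|^2+\langle G_k,u_k-(1-\eta)u_{k-1}\rangle\\&\quad\le P_{k-1}-P_k-\tfrac1{4\mu}\|G_k\|^2+2\mu\|u_k\|^2+2\mu\|u_{k-1}\|^2\\&\quad\le P_{k-1}-P_k-\tfrac\mu8\|\bar x_k-y_k\|^2+\tfrac{9\mu}4\|u_k\|^2+2\mu\|u_{k-1}\|^2.\end{aligned}$$

Define $V_k=\varphi_k(\bar x_k)+P_k+\eta D_B(z,x_k)\ge0$. Drop the nonpositive term $-(1-\eta)D_B(\bar x_{k-1},x_k)$, and use (6) and (7). This gives

$$V_k+\tfrac14M_k\le V_{k-1}+\eta\varphi_k(z)+a_k+5c_k+4c_{k-1}.\tag{9}$$

**Summation.** From (3) we have $s_T\varepsilon=qN$, $\sum_ks_k\le Ns_T$ and $s_0\Gamma\le s_T\varepsilon$. Therefore

$$V_0\le qN+\frac{q\kappa}{2N^2}\,qN+\frac{2d\ell}N\le\frac72qN,\qquad\sum_k\eta\varphi_k(z)\le qN,\qquad\sum_k\delta_k\le\frac{Nd}q\le qN.$$

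Summing (9) and using (5) gives

$$\mathbb EV_T+\tfrac14\sum_k\mathbb EM_k\le16qN.$$

This proves the entropy bound, and it shows that $\mathbb Ef(\bar x_T)-f_*\le16\varepsilon$. Finally, Lemma D.1(b) gives $\mathbb Ef(X_T)\le\mathbb Ef(\bar x_T)+dL/(2\mu)$, and $dL/(2\mu)\le\varepsilon$. $\square$

### A.3 Proof of Theorem 3.3

Rescale space by $\sqrt\mu$. Then $-\log p_{\theta'_k}$ is 1-strongly convex, and $\varphi_k$ has coordinate constants $s_kL/\mu\le1/q$.

The numbers $d$, $q$, $\sqrt\mu D$ and $T^2(1+s_T\Gamma)$ are bounded by a fixed power of $C_0\ell(2d+\kappa+\Gamma/\varepsilon)$. For $C_2$ large, they are all at most $e^\ell$. Thus Assumption 5.1 holds at every step.

By Theorem 5.2, we can couple the algorithm with its exact version so that they differ with probability at most $Te^{-\ell}$. This adds at most $Te^{-\ell}\Gamma\le\varepsilon$ to the expected error.

Up to and including the first step at which the two versions differ, the expected number of queries is

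$$O\Big(\ell^2(d+q)\sum_k(1+\mathbb EM_k/q)\Big)=O\big(\ell^2(d+q)(T+N)\big).$$

Afterwards we still have $M_k\le\operatorname{osc}_K\varphi_k\le s_T\Gamma$. Since $T^2e^{-\ell}(1+s_T\Gamma)\le1$, the remaining steps contribute $O(\ell^2(d+q))$ in expectation.

As $\kappa\ge1/d$, we have $q=O(\ell+d)$ and $N=\tilde O(1+d^{1/4}(\kappa^{1/4}+\kappa^{1/2}))$. The claim follows. $\square$

## B Proofs for Section 4

### B.1 Proof of Corollary 4.1

Define

$$K_0=\{(x,t):\|x-x^0\|\le r,\ |t|\le r,\ R(x)\le\Gamma t/r\},\qquad f_0(x,t)=f(x)+\Gamma t/r.$$

The set $K_0$ is compact and convex. On it we have $f_0(x,t)\ge F(x)$, with equality at $(x_*,rR(x_*)/\Gamma)$. Since $\nabla f$ is $d\bar L$-Lipschitz, $f_0$ is $4\Gamma/r$-Lipschitz within distance $r$ of $K_0$.

Next we equalize the coordinate constants. Replace $x_i$ by $n_i=\lceil L_i/\bar L\rceil$ variables through $x_i=n_i^{-1/2}\sum_jy_{ij}$, and keep $t$. Call the resulting linear map $E$. Then $EE^\top$ is the identity, and the new dimension is at most $2d+1$. The function $f_0\circ E$ has coordinate constants at most $\bar L$. Each of its partial derivatives costs at most one query to $f$.

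Let $K$ be the closed $r\varepsilon/\Gamma$-neighbourhood of $E^\top K_0$. Its diameter is at most $5r$, and $f_0\circ E$ has oscillation at most $20\Gamma$ on it. Apply Theorem 3.3, project the output onto $E^\top K_0$, and map it back by $E$. The projection increases the value by at most $4\varepsilon$, so the expected error is at most $22\varepsilon$. Rescaling $\varepsilon$ finishes the proof. $\square$

### B.2 Proof of Corollary 4.2

Let $n=\lceil\log_2(r\sqrt{\sigma/\varepsilon})\rceil$ and $r_j=2^{-j}r$. For $j=0,\dots,n-1$, apply Corollary 4.1 around the previous output, with radius $r_j$ and accuracy $\sigma r_j^2/(64n)$. Each run has $\kappa=64n\bar L/\sigma$, and the same $\Gamma$ is valid throughout. Abort if a run exceeds $8n$ times its bound on the expected number of queries.

Suppose run $j$ starts within $r_j$ of $x_*$. By Markov's inequality, with probability at least $1-1/(4n)$ it is not aborted and has error at most $\sigma r_j^2/8$. Its output is then within $r_{j+1}$ of $x_*$. With probability at least $3/4$ all runs succeed, and the final error is at most $\sigma r_{n-1}^2/8\le\varepsilon$. $\square$

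### B.3 Proof of Proposition 4.3

Let $\delta=1/(6k^{3/2})$ and $\nu=2+\log k$, and let $\nu'$ be the exponent conjugate to $\nu$. Define

$$\Phi(a)=\max_{\lambda\ge0,\ \sum_j\lambda_j=1}\ \langle\lambda,a\rangle-\tfrac\delta2\|\lambda\|_{\nu'}^2,\qquad a\in\mathbb R^k.$$

The function $\frac12\|\cdot\|_{\nu'}^2$ is $(\nu'-1)$-strongly convex in its own norm, so $\Phi$ is $(\nu-1)/\delta$-smooth in $\|\cdot\|_\nu$. Also $\max_ja_j-\delta/2\le\Phi(a)\le\max_ja_j$. The partial derivatives of $\frac12\|\lambda\|^2_{\nu'}$ lie in $[0,1]$ on the simplex. Hence the maximizer has $\lambda_j=0$ whenever $a_j<\max_la_l-\delta$.

Treat the output as the $k$-th query. At query $x_j$, choose $v_j$ among the unused rows of a normalized Hadamard matrix, and their negatives, to maximize $\langle v_j,x_j\rangle$. Let

$$f(x)=\Phi(a(x)),\qquad a_j(x)=\langle v_j,x\rangle-2j\delta.$$

For $l>j$ we have $a_l(x_j)\le a_j(x_j)-2\delta$. The answer at $x_j$ therefore depends only on $v_1,\dots,v_j$, and the construction is consistent.

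The entries of each $v_j$ are $\pm d^{-1/2}$ and $k^{1/\nu}\le e$. Thus (2) holds with $L=e^2(\nu-1)/(\delta d)$. At the output, $f(x_k)\ge-3k\delta=-1/(2\sqrt k)$. At the unit vector $-k^{-1/2}\sum_jv_j$, we have $f\le-1/\sqrt k$. The error is at least

$$\frac1{2\sqrt k}=\frac{dL}{12e^2k^2(1+\log k)}.$$

Rescaling $f$ gives any desired $L$. $\square$

## C Proofs for Section 5

In C.1 and C.2, fix $h$ with $\|h-\mathbb E_\pi\nabla\varphi\|_\infty\le1/2$. Write

$$e(x)=\nabla\varphi(x)-h,\qquad\bar e(x)=\max\{1,\|e(x)\|_\infty\},\qquad U=Q+\varphi.$$

Let $\gamma$ be the standard Gaussian density on $\mathbb R$, and let $\Pi=\pi\otimes\gamma^{\otimes d}$. Lemma D.1(a) gives $\pi(|e_i|>u)\le2e^{-qu^2/8}$ for $u\ge1$. Integrating this tail,

$$\mathbb E_\pi\big[\bar e^2\,\mathbf 1\{\bar e>1\}\big]\le3d\,e^{-q/8}.\tag{10}$$

We first analyze an *ideal process* without truncations. It follows the same flow as Run, and $v_i$ jumps to $\varsigma S(\varsigma v_i)$ at rate $|e_i(x)|\,\omega(\varsigma v_i)$, where $\varsigma=\operatorname{sign}e_i(x)$.

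### C.1 Invariance

**Lemma C.1.** The ideal process does not explode, and it preserves $\Pi$.

*Proof.* The flow conserves $\mathcal E=Q+\langle h,x\rangle+\frac12\|v\|^2-\min(Q+\langle h,\cdot\rangle)$, so it stays in $\Omega$. A jump increases $\sqrt{2\mathcal E}$ by at most $2$. Since $e$ is bounded on $\Omega$, the total jump rate after $n$ jumps is $O(1+n)$. Hence there is no explosion.

For a noninteger $a>0$, iterating $S$ leads from $a$ to $-a$. The path descends by unit steps to $(0,1)$, changes sign, and descends again. For a test function $\zeta$ of at most linear growth, telescope $\zeta(a)-\zeta(-a)$ along this path to get

$$\int v\,\zeta(v)\gamma(v)\,dv=\int_0^\infty a\big(\zeta(a)-\zeta(-a)\big)\gamma(a)\,da=\int\big(\zeta(v)-\zeta(S(v))\big)\,\omega(v)\gamma(v)\,dv.$$

The last equality uses $\omega(v)\gamma(v)=\sum_{j\ge j_0(v)}(|v|+j)\gamma(|v|+j)$. By reflection, for either sign of $e_i$, the jump generator $\mathcal J_i$ of coordinate $i$ satisfies

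$$\int\mathcal J_i\zeta\,d\gamma=-e_i\int v\,\zeta\,d\gamma.\tag{11}$$

Let $\lambda$ be the total jump rate, and let $\mathcal G\rho$ be the density of the flux of jumps arriving from a density $\rho$. Equation (11) says that $\mathcal G\Pi-\lambda\Pi=-\langle v,e\rangle\Pi$ almost everywhere. The derivative of $\Pi$ along the volume-preserving flow $\phi_s$ is also $-\langle v,e\rangle\Pi$. Variation of constants gives, for almost every state $z$,

$$\Pi(z)=e^{-\int_0^t\lambda(\phi_{-u}z)du}\,\Pi(\phi_{-t}z)+\int_0^te^{-\int_0^s\lambda(\phi_{-u}z)du}\,(\mathcal G\Pi)(\phi_{-s}z)\,ds.$$

Start the process from $\Pi$, and let $\rho_t^{(n)}$ be its density at time $t$ on the event of at most $n$ jumps. This density equals the same right side with $\mathcal G\rho^{(n-1)}_{t-s}$ in place of $\mathcal G\Pi$, where $\rho^{(-1)}=0$. By induction, $\rho_t^{(n)}\le\Pi$. The limit in $n$ has mass one, so it equals $\Pi$. $\square$

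### C.2 Entropy contraction

The next proof pairs the velocity with the optimal transport displacement. Lu [23] used this pairing to prove entropy decay for underdamped Langevin dynamics. Here we apply it at an exponential time and control the additional jump terms.

**Lemma C.2.** Start the ideal process from $\rho_0\otimes\gamma^{\otimes d}$, where $\rho_0\le e^M\pi$, and run it for an $\mathrm{Exp}(1)$ time. The law $\rho$ of its final position satisfies $\rho\le e^M\pi$ and

$$(3+C_1)\,\mathrm{KL}(\rho\|\pi)\le(2+C_1)\,\mathrm{KL}(\rho_0\|\pi)+e^{-8\ell}.$$

*Proof.* By invariance, the law of the process is at most $e^M\Pi$ at all times. Let $(X,V)$ be the final state. Let $k(x)$ be the relative entropy of the law of $V$ given $X=x$ with respect to $\gamma^{\otimes d}$. Data processing and the chain rule give

$$\mathrm{KL}(\rho\|\pi)+\mathbb Ek(X)\le\mathrm{KL}(\rho_0\|\pi).\tag{12}$$

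We will bound $\mathrm{KL}(\rho\|\pi)$ in terms of $\mathbb Ek(X)$.

*An identity at the final time.* Let $j_i(x,v_i)$ be the result of applying $\mathcal J_i$ to the function $v_i$, and set $\xi_i=j_i+e_i-v_i$. By (11), $\xi_i$ has mean zero under $\gamma$ for each $x$. Also $|\xi_i|\le6\bar e(x)(1+|v_i|)$, because the jumps have size at most $2$. The $\xi_i$ are therefore independent, centred and sub-Gaussian under $\gamma^{\otimes d}$. For an absolute constant $C_1$,

$$\log\mathbb E_{\gamma^{\otimes d}}\,e^{\langle a,\xi\rangle}\le\tfrac12C_1\,\bar e(x)^2\|a\|^2\qquad\text{for all }a\in\mathbb R^d.\tag{13}$$

Let $W$ be a smooth vector field on $\mathbb R^d$. The generator of the process maps $\langle v,W(x)\rangle$ to

$$v^\top\nabla W\,v-\langle\nabla U,W\rangle+\langle W,j+e\rangle.$$

Each term is integrable under $\Pi$. For $\nabla U$, this holds because $e^{-U}$ is bounded and unimodal on every line and $\Omega$ is bounded. Dynkin's formula therefore applies. The expected integral of a function up to an independent $\mathrm{Exp}(1)$ time equals its expectation at that time, and the initial velocity is centred. We obtain

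$$\mathbb E\big[\langle\nabla U(X),W(X)\rangle-V^\top\nabla W(X)V\big]=\mathbb E\langle W(X),\xi(X,V)\rangle.\tag{14}$$

*The choice of $W$.* By the theorems of Brenier [6] and McCann [16], there is a convex Lipschitz function $\psi$ on $\mathbb R^d$ whose gradient pushes $\rho$ to $\pi$, and

$$\rho(x)=\pi(\nabla\psi(x))\det H(x)\qquad\rho\text{-almost everywhere}.$$

Here $H\succeq0$ is the density of the absolutely continuous part of the Hessian of $\psi$.

Apply (14) to $x-\nabla\psi_\epsilon(x)$, where $\psi_\epsilon$ is a mollification of $\psi$. As $\epsilon\to0$, the gradients converge boundedly almost everywhere. The Hessians are positive semidefinite and converge to $H$ almost everywhere. With $W(x)=x-\nabla\psi(x)$, dominated convergence and Fatou's lemma give

$$\mathbb E\big[\langle\nabla U,W\rangle+V^\top HV-\|V\|^2\big]\le\mathbb E\langle W,\xi\rangle.\tag{15}$$

*The left side of (15).* Let $\Sigma=\mathbb E[VV^\top\mid X=x]$. Gaussians maximize entropy for a given second moment, so $2k(x)\ge\operatorname{tr}\Sigma-d-\log\det\Sigma$. Also $\operatorname{tr}(H\Sigma)\ge d+\log\det(H\Sigma)$. Hence

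$$\operatorname{tr}(H\Sigma)-\operatorname{tr}\Sigma\ge\log\det H-2k(x)=\log\frac{\rho(x)}{\pi(x)}-U(x)+U(\nabla\psi(x))-2k(x).$$

Strong convexity gives $\langle\nabla U(x),W\rangle\ge U(x)-U(\nabla\psi(x))+\frac12\|W\|^2$. The left side of (15) is thus at least

$$\mathrm{KL}(\rho\|\pi)+\tfrac12\mathbb E\|W\|^2-2\,\mathbb Ek(X).$$

*The right side of (15).* Apply the Donsker–Varadhan inequality conditionally on $X$, using (13) with $a=W/C_1$. This gives

$$\mathbb E\langle W,\xi\rangle\le C_1\mathbb Ek(X)+\tfrac12\mathbb E\big[\bar e^2\|W\|^2\big].$$

Combining the two sides, and using $\|W\|\le\operatorname{diam}\Omega\le e^\ell$ and (10),

$$\mathrm{KL}(\rho\|\pi)\le(2+C_1)\,\mathbb Ek(X)+3d\,e^{2\ell+M-q/8}.$$

The last term is at most $e^{-8\ell}$ for $C_0$ large. Together with (12), this proves the lemma. $\square$

### C.3 Proof of Lemma 5.3

The total rate of the clocks in Run is at most $2d+2\sqrt{8d(d+q)}\le8(d+q)$. This gives the query bound.

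Fix $h$ as above, and start from $\rho\le e^M\pi$. Iterating Lemma C.2 shows that the ideal process ends with relative entropy at most $Me^{-9\ell}+e^{-8\ell}\le2e^{-8\ell}$. By Pinsker's inequality, its output is within $e^{-4\ell}$ of $\pi$.

The jump rates of Run are at most the ideal rates. They agree outside the set

$$\mathcal B=\{\bar e>1\}\cup\{\|v\|^2>8(d+q)\}.$$

We have $\Pi(\mathcal B)\le2de^{-q/8}+e^{-2q}\le3de^{-q/8}$. Couple the two processes by thinning. By Cauchy–Schwarz, the probability that they separate in a given round is at most

$$e^M\,\mathbb E_\Pi\Big[\mathbf 1_{\mathcal B}\sum_i2\bar e\,(1+|v_i|)\Big]\le10\,d^{3/2}e^{M-q/16}\le e^{-8\ell}.$$

For $C_0$ large, the sum of these probabilities over all rounds is at most $e^{-4\ell}$. The output of Run is therefore within $2e^{-4\ell}$ of $\pi$.

In Move, the first control variate is $h=\nabla\varphi(X')$, which is independent of $X$. By Lemma D.1(a), it violates $\|h-\mathbb E_\pi\nabla\varphi\|_\infty\le1/2$ with probability at most $2de^{M-q/8}\le e^{-4\ell}$. After the first call, the pair is thus within $3e^{-4\ell}$ of $\pi\otimes\rho$. The same argument applies to the second call, and $6e^{-4\ell}\le e^{-3\ell}$. $\square$

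### C.4 Proof of Theorem 5.2

Write $\mathcal K=\mathrm{KL}(\pi\|p)$, and note that $\mathcal K\le\operatorname{osc}_\Omega\varphi\le e^\ell$. Lemma 5.3 applies to all the targets $\pi_t$ and $\pi_t^\circ$, since $t\varphi$ and $tg$ have coordinate constants at most $1/q$.

**Step 1: the estimate $\hat g$.** The function $\chi_x$ is nonnegative and nondecreasing. It satisfies $g(x)=\int_0^1\chi_x$ and $\chi_x(1)\le(d/q)\operatorname{diam}(\Omega)^2\le2^m$. The quantity $\hat g$ is an upper Riemann sum for this integral. Its $j$-th term is at most twice the integral over $[1-2^{-j},1-2^{-j-1}]$. Therefore

$$g\le\hat g\le\min\{2g+1,\ 2^m\}.\tag{16}$$

**Step 2: a completed check returns a correct sample.** Fix any $X^\circ$, and let $Z_t=\mathbb E_{p^\circ}e^{-tg}$. Since $g\ge0$, the function $Z_t$ is nonincreasing. Hence $\pi_t^\circ\le e^{(t'-t)g}\pi^\circ_{t'}$.

Suppose the current pair has law $\pi_t^\circ\otimes\pi_t^\circ$, and let $\alpha$ be the probability that one point passes the test. Given that both pass, they are independent. By (16), their common law is at most $\alpha^{-1}e^{M/2}\pi^\circ_{t'}$. If $\alpha\ge e^{-M/2}$, Lemma 5.3 applies. Otherwise both pass with probability at most $e^{-M}\le e^{-3\ell}$.

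The check can thus be coupled, up to probability $(m+1)e^{-3\ell}$, with an ideal check in which every Move returns exact independent samples. Conditionally on completion, the ideal check returns a sample of $\pi$, whatever $X^\circ$ is.

**Step 3: annealing succeeds when $J\ge4\mathcal K/M$.** Let $\Lambda(t)=\log\mathbb E_pe^{-t\varphi}$. This function is convex, and

$$\mathcal K=\Lambda'(1)-\Lambda(1)=\int_0^1s\Lambda''(s)\,ds.$$

Consider consecutive values $t$ and $t+u$, where $u\le t/J$. Then

$$\begin{aligned}\log\mathbb E_{\pi_t}\sqrt{\pi_t/\pi_{t+u}}&=\Lambda(t-u/2)-\Lambda(t)+\tfrac12\big(\Lambda(t+u)-\Lambda(t)\big)\\&\le\frac u2\int_{t-u/2}^{t+u}\Lambda''(s)\,ds\le\frac ut\,\mathcal K\le\frac M4.\end{aligned}$$

By Markov's inequality, $\pi_t(\pi_t/\pi_{t+u}>e^M/2)\le2e^{-M/4}$. Conditioning on the complement shows that $\pi_t$ is within $2e^{-M/4}$ of a distribution bounded by $e^M\pi_{t+u}$. At the first stage, $p\le e\,\pi_{e^{-\ell}}$.

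There are at most $2J\ell+2$ stages. By Lemma 5.3, the distance between the law of $X^\circ$ and $\pi$ is at most

$$(2J\ell+2)(4e^{-M/4}+e^{-3\ell})\le1/20.$$

**Step 4: a correct candidate passes the check.** Suppose $X^\circ\sim\pi$, and let $\bar x$ be the mean of $\pi$. We have $-\log Z_1=\mathbb E_\pi g+\mathrm{KL}(\pi\|p^\circ)$. Averaging over $X^\circ$ and using Lemma D.1,

$$\mathbb E[-\log Z_1]=\mathbb E\langle\nabla\varphi(X^\circ),X^\circ-\bar x\rangle+\mathbb E\,\mathrm{KL}(\pi\|p^\circ)\le3d/q.$$

So $-\log Z_1\le30d/q$ with probability at least $9/10$. On that event, $\mathbb E_{\pi_t^\circ}e^{tg}=1/Z_t\le e^{30d/q}$, and hence

$$\pi_t^\circ(tg>30d/q+\ell)\le e^{-\ell}.$$

The first test always passes, by (16). In each later test, $t'-t=t$ and $t\hat g\le2tg+1$. Since $q\ge C_0(\sqrt d+\ell)$, we have $2(30d/q+\ell)+1\le M/2$.

Together with Steps 2 and 3, this shows that an attempt with $J\ge4\mathcal K/M$ is abandoned with probability at most

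$$\tfrac1{20}+\tfrac1{10}+2me^{-\ell}+(m+1)e^{-3\ell}\le\tfrac14.$$

**Step 5: conclusion.** At least $2\ell$ attempts have $J=e^\ell\ge4\mathcal K/M$. All of them are abandoned with probability at most $4^{-2\ell}$. Adding the coupling errors of Step 2 over all attempts leaves a total variation error of at most $e^{-\ell}$.

An attempt uses $O(J\ell^2(d+q))$ queries in expectation. The value of $J$ at most doubles between attempts. Once $J\ge4\mathcal K/M$, the probability of reaching each further attempt falls by a factor of at least $4$. The expected total is therefore $O(\ell^2(d+q)(1+\mathcal K/q))$. $\square$

## D Auxiliary Lemma

We use three classical results. Call a density *$\mu$-strongly log-concave* if its negative logarithm is $\mu$-strongly convex on a convex domain.

- **Prékopa [21].** Marginals of log-concave functions are log-concave.
- **Hargé [14].** If $X$ is $\mu$-strongly log-concave and $Z\sim\mathcal N(0,I/\mu)$, then $\mathbb E\zeta(X-\mathbb EX)\le\mathbb E\zeta(Z)$ for every convex $\zeta$.
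- **The logarithmic Sobolev inequality [5].** If $p$ is $\mu$-strongly log-concave, then $\mathrm{KL}(\rho\|p)\le\frac1{2\mu}\mathbb E_\rho\|\nabla\log(\rho/p)\|^2$.

**Lemma D.1.** Let $p$ be $\mu$-strongly log-concave on a bounded convex domain. Let $\varphi$ be convex and differentiable on $\mathbb R^d$, and satisfy (2) with constants $L$. Let $X\sim\pi\propto p\,e^{-\varphi}$, $\bar x=\mathbb EX$ and $\delta=dL/\mu$. Then:

(a) For all $i$ and $u$, $\ \mathbb E\exp\big(u(\partial_i\varphi(X)-\mathbb E\partial_i\varphi(X))\big)\le e^{Lu^2/2}$.

(b) $\mathbb E\varphi(X)\le\varphi(\bar x)+\delta/2$ and $\mathbb E\langle\nabla\varphi(X),X-\bar x\rangle\le2\delta$.

(c) If $p^X\propto p\,e^{-\langle\nabla\varphi(X),\cdot\rangle}$, then $\mathbb E\,\mathrm{KL}(\pi\|p^X)\le\delta$.

*Proof.* (a) By Prékopa's theorem, $Y(u)=\int p(x)e^{-\varphi(x+u\mathbf e_i)}dx$ is log-concave. Its logarithmic derivative at zero is $-\mathbb E\partial_i\varphi(X)$. Together with (2), this gives

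$$\mathbb Ee^{-u\partial_i\varphi(X)-Lu^2/2}\le Y(u)/Y(0)\le e^{-u\,\mathbb E\partial_i\varphi(X)}.$$

Replacing $u$ by $-u$ proves (a).

(b) Adding the coordinates of $Z$ one at a time and applying (2) gives $\mathbb E\varphi(\bar x+aZ)\le\varphi(\bar x)+a^2\delta/2$. By Hargé's inequality, the same bound holds with $X-\bar x$ in place of $Z$. The case $a=1$ is the first claim. For the second, use convexity, the case $a=2$ and Jensen's inequality:

$$\mathbb E\langle\nabla\varphi(X),X-\bar x\rangle\le\mathbb E\varphi(2X-\bar x)-\mathbb E\varphi(X)\le2\delta.$$

(c) Let $X'$ be an independent copy of $X$. The logarithmic Sobolev inequality for $p^X$ and part (a) give

$$\mathbb E\,\mathrm{KL}(\pi\|p^X)\le\frac1{2\mu}\,\mathbb E\|\nabla\varphi(X')-\nabla\varphi(X)\|^2=\frac1\mu\sum_i\operatorname{Var}\big(\partial_i\varphi(X)\big)\le\delta.\qquad\square$$
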